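# Subquadratic Exact Inference in Planar Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition function of a planar Ising model on $n$ nodes can be evaluated with $O(n^{\omega/2})$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. Exact evaluation performs these operations on numbers with $\Theta(n)$ digits, so the best previous running time is $\tilde O(n^{1+\omega/2})$, or about $n^{2.19}$. We give Las Vegas algorithms that compute the exact partition function, and draw exact samples, in $\tilde O(n^{(\omega+1)/2}) = O(n^{1.69})$ expected bit operations. All edge marginals are obtained as exact fractions in $\tilde O(n^2)$ expected bit operations, which matches their total length in the worst case. The bounds hold for every planar graph, with or without frustration, and scale linearly with the bit length of the Boltzmann factors. The method also counts the perfect matchings of a planar graph in subquadratic time. It runs nested dissection on a compressed representation of the Schur complements, obtained from the Smith normal form.

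## 1. Introduction

An undirected graphical model assigns an energy to every labeling of the nodes of a graph. Exact inference by the junction tree method takes time exponential in the treewidth, which for a planar graph on $n$ nodes can be of order $\sqrt n$. Building on the dimer method of Kasteleyn (1967) and Fisher (1966), Schraudolph and Kamenetsky (2008) gave polynomial-time algorithms for the ground states, worst margin violators, partition functions, and edge marginals of planar Ising models.

We consider the last two of these problems. Their cost is usually stated in arithmetic operations, but their exact answers are fractions whose length grows linearly with $n$. We therefore count bit operations, and reduce that count for the partition function by a factor of $\sqrt n$, up to logarithms.

### 1.1 The Ising Model

Let $G(\mathcal V,\mathcal E)$ be a simple, connected planar graph on $n\ge 3$ nodes with binary labels $y_i$. One label is held at $y_0=0$. This is the bias node if the model has one, and an arbitrary node otherwise. Given disagreement costs $E_{ij}$ of either sign, the model is

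$$E(\boldsymbol y):=\sum_{(i,j)\in\mathcal E}[y_i\ne y_j]\,E_{ij},\qquad \mathbb P(\boldsymbol y):=\frac{e^{-E(\boldsymbol y)}}{Z},\qquad Z:=\sum_{\boldsymbol y:\,y_0=0}e^{-E(\boldsymbol y)}. \tag{1}$$

The *marginal* of an edge $(i,j)$ is $\mathbb P(y_i\neq y_j)$. For $b\ge1$, we call (1) a *$b$-bit model* if every $e^{E_{ij}}$ is given as a ratio of positive integers not exceeding $2^b$. Real costs are treated in Section 6.

Fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied with $O(k^\omega)$ ring operations; $\omega=2.372$ is admissible (Alman et al., 2025). Time means bit operations on a random access machine, and $\tilde O$ hides polylogarithmic factors. Integer products, quotients, greatest common divisors, and square roots all take quasi-linear time.

**Theorem 1** *For $b$-bit planar Ising models on $n$ nodes there are Las Vegas algorithms that*

*(a) compute the rational number $Z$ in expected time $\tilde O(n^{(\omega+1)/2}\,b)$;*

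*(b) compute the exact marginals of any $k$ given edges in expected time $\tilde O(n^{(\omega+1)/2}\,k^{(3-\omega)/2}\,b)$, hence of all edges in expected time $\tilde O(n^2b)$;*

*(c) draw a state with distribution exactly $\mathbb P$ in expected time $\tilde O(n^{(\omega+1)/2}\,b)$.*

### 1.2 Inference via Nested Dissection

Schraudolph and Kamenetsky (2008) obtain $Z$ and the marginals by factoring a sparse Kasteleyn matrix. Nested dissection (Lipton et al., 1979) with fast matrix multiplication evaluates such determinants with $O(n^{\omega/2})$ arithmetic operations (Mucha and Sankowski, 2006; Yuster, 2008). Related algorithms draw samples (Wilson, 1997; Mucha and Sankowski, 2006; Thomas and Middleton, 2009; Likhosherstov et al., 2019). Little room is left in the operation count, since counting weighted planar perfect matchings is as hard as computing determinants (Curticapean and Wang, 2026).

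In exact arithmetic, fast nested dissection takes time $\tilde O(n^{1+\omega/2}b)$. This is the best earlier bound we know for each task in Theorem 1. It is, for instance, the bound that Bazzi (2026) obtains for the planar Ising partition functions that arise in decoding surface codes. For constant $b$, and ignoring logarithms, the comparison is:

| task | previous | Theorem 1 |
|---|---|---|
| partition function, or one marginal | $n^{2.186}$ | $n^{1.686}$ |
| all edge marginals | $n^{2.186}$ | $n^{2}$ |
| exact sample | $n^{2.186}$ | $n^{1.686}$ |

The previous bound would remain quadratic even if $\omega$ were 2. The last Schur complement in nested dissection has about $n$ entries of about $nb$ bits each, so writing it down already takes quadratic time. The solution vector computed by $p$-adic lifting (Dixon, 1982) is just as long.

We avoid writing down either object. Instead we store an $m\times m$ Schur complement as the Schur complement of another integer matrix, which has $\tilde O(m)$ rows and entries that are about $m$ times shorter. On a square lattice with a fixed finite set of couplings, products of transfer matrices give a description of similar size. Our task is to compute one for arbitrary planar graphs and weights, and to keep it small through all levels of the dissection. The main tool is an algorithm of Birmpilis et al. (2023) for the fractional part of the inverse of a dense integer matrix.

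Section 2 reduces inference to linear algebra and sets up the dissection. Section 3 develops the compression step. Section 4 applies it to the partition function and the marginals, and Section 5 to sampling. Section 6 collects further applications, and Section 7 discusses what remains open.

## 2. Planarity and Separators

Planarity enters our algorithms twice: it turns $Z$ into a determinant, and it provides small separators.

### 2.1 The Kasteleyn Matrix

Triangulate a planar embedding of $G$ with edges of zero cost. The *expanded dual* $\Gamma$ has three vertices in each face, one per side, joined into a triangle by edges of weight 1. The two vertices belonging to a model edge $(i,j)$ are joined by a *dual edge* of weight $e^{E_{ij}}$. Thus $\Gamma$ is a cubic planar graph on $6n-12$ vertices.

States with $y_0=0$ correspond bijectively to perfect matchings of $\Gamma$, with $y_i=y_j$ exactly when the dual edge of $(i,j)$ is in the matching (Schraudolph and Kamenetsky, 2008, Theorems 12 and 13). Give a matching the product of its edge weights, and let $\Phi(\Gamma)$ be the total weight of all perfect matchings. Then

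$$Z=\Phi(\Gamma)\prod_{(i,j)\in\mathcal E}e^{-E_{ij}}, \tag{2}$$

and $\mathbb P$ corresponds to drawing a perfect matching with probability proportional to its weight.

**Theorem 2 (Kasteleyn, 1967)** *Every planar graph $\Gamma$ has an orientation, computable in quasi-linear time, whose skew-symmetric weighted adjacency matrix $K_0$ satisfies $\det K_0=\Phi(\Gamma)^2$ for all edge weights.*

Multiply each row of $K_0$ by the product of the denominators in that row. This gives an integer matrix $K=TK_0$, with $T$ diagonal, whose entries have $O(b)$ bits. If $uv$ is the dual edge of $(i,j)$, then

$$\Phi(\Gamma)^2=\frac{\det K}{\det T},\qquad \mathbb P(y_i\ne y_j)=1-K_{vu}\,(K^{-1})_{uv}. \tag{3}$$

For $K_0$ in place of $K$, the second formula follows by differentiating $\frac12\ln\det K_0$ with respect to $E_{ij}$. Row scaling leaves the product $K_{vu}(K^{-1})_{uv}$ unchanged.

From now on, $\Gamma$ may be any planar graph of maximum degree at most three on $N\ge2$ vertices. The matrix $K$ may be any nonsingular integer matrix whose off-diagonal nonzero entries lie on edges of $\Gamma$. As in Mucha and Sankowski (2006) and Yuster (2008), we work with the positive definite matrix

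$$M:=K^\top K.$$

Let $h:=\lceil\log_2N\rceil$, and let $\gamma\ge h$ be an integer such that the diagonal entries of $M$ are at most $2^\gamma$. For a $b$-bit model, $\gamma=O(b+\log n)$.

### 2.2 Balanced Decompositions

For a vertex set $P$, let $\operatorname{out}(P)$ be the number of edges of $\Gamma$ with exactly one end in $P$. The following decomposition is that of Bhatt and Leighton (1984); we include a proof in the form we need.

**Theorem 3** *Let $Q$ be a vertex set with $\operatorname{out}(Q)=O(\sqrt N)$. In time $\tilde O(N)$ one can build a complete binary tree of depth $h$ of (possibly empty) vertex sets with the following properties. The root is $Q$, every inner set is the disjoint union of its children, and every set $P$ at depth $d$ satisfies*

$$|P|\le\lceil N/2^d\rceil,\qquad \operatorname{out}(P)=O\big(\sqrt{N/2^d}\big).$$

**Proof** A set with at most one vertex is split into itself and $\emptyset$. Now let $p:=|P|\ge2$.

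By the separator theorem (Lipton and Tarjan, 1979) and the degree bound, $P$ splits into two parts of size at most $2p/3$ that are joined by $O(\sqrt p)$ edges. Order both parts recursively and concatenate the orders. Summing a geometric series shows that every prefix of the resulting order is joined to the rest of $P$ by $O(\sqrt p)$ edges.

Close the order into a cycle, and weight each vertex by its number of edges leaving $P$. Consider the $p$ arcs of length $\lfloor p/2\rfloor$. Their mean weight is within $3/2$ of $\operatorname{out}(P)/2$, and consecutive arcs differ in weight by at most 3. Some arc therefore has weight within 5 of $\operatorname{out}(P)/2$. Take this arc and its complement as the children of $P$.

Every edge between the children crosses one of two prefix cuts. For a child $P'$ of a set $P$ at depth $d<h$ we thus have, with an absolute constant $c_1$,

$$\operatorname{out}(P')\le\tfrac12\operatorname{out}(P)+c_1\sqrt{N/2^d}.$$

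For $c\ge5c_1$, the bound $\operatorname{out}(P)\le c\sqrt{N/2^d}$ passes from depth $d$ to depth $d+1$. It holds at the root if $c$ is large enough. Each split takes time $\tilde O(p+1)$. ∎

### 2.3 Schur Complements

We write $H[J]$ for a principal submatrix of $H$. To *eliminate* $J$ from $H$ is to form the Schur complement of $H[J]$. Matrices on different index sets are padded with zeros before they are added, and the empty determinant is 1.

**Definition 4** *Row $v$ of $K$ touches column $v$ and the columns of the neighbors of $v$ in $\Gamma$. For a set $P$ of rows, the interior $P^\circ$ consists of the columns touched only by rows in $P$. The boundary $\partial P$ consists of the columns touched both by $P$ and by its complement.*

Let $K_v$ denote row $v$ of $K$, and put $M_P:=\sum_{v\in P}K_v^\top K_v$, viewed as a matrix on $P^\circ\cup\partial P$. The block $M_P[P^\circ]=M[P^\circ]$ is positive definite. Let $\delta(P)$ be its determinant, and let $S(P)$ be the matrix on $\partial P$ obtained by eliminating $P^\circ$ from $M_P$. Both depend only on the rows in $P$.

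**Theorem 5** *(a) We have $|\partial P|\le2\operatorname{out}(P)$ and $1\le\delta(P)\le2^{\gamma|P|}$. The entries of $S(P)$ are at most $2^\gamma$ in magnitude.*

*(b) Let $P$ be the disjoint union of $P_1$ and $P_2$. Put $H:=S(P_1)+S(P_2)$ and $J:=(\partial P_1\cup\partial P_2)\setminus\partial P$. Then $\delta(P)=\delta(P_1)\,\delta(P_2)\det H[J]$, and eliminating $J$ from $H$ gives $S(P)$.*

*(c) Let $Q$ be the complement of a set $R$ of rows. Eliminating $Q^\circ$ from $M$ gives the matrix $H_R:=S(Q)+M_R$ on the columns touched by $R$. Hence $\det M=\delta(Q)\det H_R$, and $H_R^{-1}$ is a principal submatrix of $M^{-1}$.*

**Proof** (a) Every boundary column is an end of an edge leaving $P$. The number $\delta(P)$ is a positive integer, and its upper bound follows from Hadamard's inequality and $P^\circ\subseteq P$. Finally $0\preceq S(P)\preceq M[\partial P]$, and no entry of a positive semidefinite matrix exceeds its largest diagonal entry in magnitude.

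(b) We have $M_P=M_{P_1}+M_{P_2}$, and neither part touches the interior of the other. Eliminating $P_1^\circ\cup P_2^\circ$ from $M_P$ therefore gives $H$. Since $P^\circ$ is the disjoint union of $P_1^\circ$, $P_2^\circ$, and $J$, both claims follow by eliminating $J$ next.

(c) We have $M=M_Q+M_R$, and $Q^\circ$ is exactly the set of columns that $R$ does not touch. ∎

The entries of $S(P)$ are thus small as real numbers, although they are long as fractions. The next section relies on this.

## 3. Compressing Schur Complements via the Smith Normal Form

### 3.1 Integer Realizations

We borrow a notion from linear systems theory (Rosenbrock, 1970), with integers in place of polynomials.

**Definition 6** *A realization of a square rational matrix $S$ is an integer matrix*

$$\begin{bmatrix}A&B\\C&D\end{bmatrix}\quad\text{with $A$ nonsingular (possibly empty) and}\quad S=D-CA^{-1}B.$$

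*Its order is the number of rows of $A$, and its height is $\log_2|\det A|$.*

Realizations are easy to combine, but their orders add up when we do so. We need a way to reduce the order again while keeping the entries short.

Write $S\equiv S'$ if $S-S'$ has integer entries. Our starting point is the *outer product adjoint formula* of Storjohann (2015), which can be computed at the cost of matrix multiplication.

**Theorem 7 (Birmpilis et al., 2023)** *Let $A$ be a nonsingular $a\times a$ integer matrix with entries of at most $\ell$ bits. A Las Vegas algorithm computes, in expected time $\tilde O(a^\omega\ell)$, the diagonal entries $s_1\mid s_2\mid\dots\mid s_a$ of the Smith normal form of $A$, whose product is $|\det A|$, together with vectors $\alpha_j,\beta_j\in\{0,\dots,s_j-1\}^a$ such that*

$$A^{-1}\equiv\sum_{j=1}^a\frac{\alpha_j\beta_j^\top}{s_j}. \tag{4}$$

This is their algorithm for Smith multipliers combined with its application to the fractional part of the inverse. In their notation, (4) reads $sA^{-1}\equiv\bar V(sS^{-1})\bar U \pmod s$ with $s=s_a$.

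Three difficulties remain. A single $s_j$ may be as long as the whole determinant. The sum has as many terms as $A$ has rows, so the order has not decreased. And (4) holds only up to an integer matrix, which may be too long to write down. We deal with the first and third difficulties by the following construction, and with the second in Section 3.3.

### 3.2 Linearizing a Long Denominator

The construction is a variant of *partial linearization* (Gupta et al., 2012; Birmpilis et al., 2023). What matters for us is that the inverse of the linearizing matrix is bounded.

**Theorem 8** *Let $X=2^\xi\ge2$, and let $s$ be an integer with $X^{q-1}\le s<X^q$. There is a $q\times q$ integer matrix $L$ with $|\det L|=s$, whose entries are at most $X$ in magnitude and whose inverse has entries at most 1 in magnitude, with the following property. For integers $0\le v,u<s$ there are integer vectors $\hat v$ (depending only on $v$) and $\check u$ (depending only on $u$), with entries in $[0,X)$ and $[0,qX)$ respectively, such that*

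$$\hat v^\top L^{-1}\check u\equiv vu/s.$$

*Each vector can be computed in time $\tilde O(q\xi)$.*

**Proof** by construction. Write $s=\sum_{t=0}^{q-1}d_tX^t$ in base $X$, and put $r_i:=\lfloor s/X^i\rfloor$. Let

$$L:=\begin{bmatrix}X&-1&&\\&\ddots&\ddots&\\&&X&-1\\d_0&\cdots&d_{q-2}&d_{q-1}\end{bmatrix},$$

with rows numbered $1,\dots,q$ and columns $0,\dots,q-1$. The vector $x:=(1,X,\dots,X^{q-1})^\top$ satisfies $Lx=(0,\dots,0,s)^\top$. Replacing column 0 by $Lx$ preserves the determinant, so $|\det L|=s$.

The last column of $L^{-1}$ is $x/s$, whose entries lie in $(0,1]$. Multiplying by $L$, and using $r_i=\sum_{t\ge i}d_tX^{t-i}$, verifies that the other columns are

$$(L^{-1})_{t,i}=\frac{X^tr_i}{s}-[t\ge i]\,X^{t-i}\qquad(1\le i<q). \tag{5}$$

For $t<i$ this entry lies in $[0,X^{t-i}]$. For $t\ge i$ its magnitude is $X^{t-i}(s-X^ir_i)/s<X^t/s\le1$. Equation (5) also shows that

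$$L^{-1}\equiv\frac1s\,x\,(r_1,\dots,r_{q-1},1). \tag{6}$$

Let $\hat v$ list the base-$X$ digits of $v$, so that $\hat v^\top x=v$. Let $\check u_1,\dots,\check u_{q-1}$ be the leading base-$X$ digits of the fraction $u/s$, so that

$$\frac us=\sum_{i<q}\check u_iX^{-i}+\tau,\qquad 0\le\tau<X^{1-q}.$$

Define the last entry by

$$\check u_q:=u-\sum_{i<q}\check u_ir_i=\sum_{i<q}\check u_i\Big(\frac s{X^i}-r_i\Big)+s\tau.$$

The first expression is an integer, and the second lies in $[0,qX)$. Since $(r_1,\dots,r_{q-1},1)\,\check u=u$, the congruence follows from (6).

The digits of $u/s$ require one division. It suffices to compute $\check u_q$ modulo the least power of two that is at least $qX$. This needs only $O(\xi+\log q)$ low bits of each $r_i$, which can be read off from $s$. ∎

### 3.3 The Compression Algorithm

To reduce the order, we linearize only the $hm$ largest invariant factors, where $m$ bounds the size of $S$. All the others divide one short integer $\sigma$, and we replace them by a single block $\sigma I$. This may increase the height, but only by a factor of $1+1/h$, which we can afford at each of $O(h)$ levels.

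---

**Algorithm 1** Compress a Realization

**Input:** positive integers $h,m,\gamma$; a realization $(A,B,C,D)$ of order $a$ of a matrix $S$ with at most $m$ rows and entries at most $2^\gamma$ in magnitude

1. Apply Theorem 7 to $A$. Let $\eta$ be the height, $\xi:=\max\{1,\lceil\eta/m\rceil\}$, and $X:=2^\xi$.
2. For all $j$, set $v_j:=-C\alpha_j \bmod s_j$ and $u_j:=B^\top\beta_j\bmod s_j$.
3. Set $t:=\max\{a-hm,0\}$ and $\sigma:=s_t$, where $s_0:=1$. Set $W:=\sum_{j\le t}(\sigma/s_j)\,v_ju_j^\top\bmod\sigma$.
4. For each $j>t$, apply Theorem 8 to $s_j$ to obtain $L_j$. Let $V_j$ have a row $\hat v^\top$ for each entry $v$ of $v_j$. Let $U_j$ have a column $\check u$ for each entry $u$ of $u_j$.
5. Set $A':=\operatorname{diag}(\sigma I,L_{t+1},\dots,L_a)$, where $I$ has the size of $S$. Set $C':=[\,W\;V_{t+1}\cdots V_a\,]$ and $B':=-[\,I\;U_{t+1}^\top\cdots U_a^\top\,]^\top$.
6. Compute $D':=D-CA^{-1}B+C'A'^{-1}B'$ by modular arithmetic.

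**Output:** $(A',B',C',D')$, $|\det A|$, and $|\det A'|$

---

**Theorem 9** *Algorithm 1 returns a realization of $S$ of order at most $(h+2)m$ and height at most $(1+1/h)\,\eta$, whose entries have $O(\eta/m+\gamma+\log hm)$ bits. If the input realization has at most $k$ rows, where $k\ge hm$, and entries of at most $\ell$ bits, then the expected time is $\tilde O\big(k^\omega(\ell+\eta/m+\gamma)\big)$.*

**Proof** *Correctness.* Since $B$, $C$, and $D$ are integer matrices, (4) and Theorem 8 give

$$S\equiv\sum_j\frac{v_ju_j^\top}{s_j}\equiv\frac W\sigma+\sum_{j>t}V_jL_j^{-1}U_j=-C'A'^{-1}B'.$$

Hence $D'=S+C'A'^{-1}B'$ is an integer matrix, and the output realizes $S$ exactly.

*Order.* There are at most $hm$ blocks $L_j$, and $L_j$ has at most $1+(\log_2s_j)/\xi$ rows. The new order $a'$ is therefore at most $m+hm+\eta/\xi\le(h+2)m$.

*Height.* If $t>0$, then $\sigma$ divides each of the last $hm$ invariant factors. In every case, then, $\sigma^{hm}\le2^\eta$. It follows that $\sigma\le X$ and

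$$|\det A'|\le\sigma^m\prod_{j>t}s_j\le2^{\eta/h}\,2^{\eta}.$$

*Entries.* In magnitude, the entries of $A'$ and $C'$ are at most $X$, those of $B'$ at most $a'X$, and those of $A'^{-1}$ at most 1. The entries of $D'$ are thus bounded by

$$Y:=2^\gamma+a'^3X^2. \tag{7}$$

*Time.* Step 1 is covered by Theorem 7.

For Step 2, split each $\alpha_j$ into its base-$X$ digit vectors. There are at most $a+\eta/\xi\le2k$ of these in total. Multiply them all by $C$ in one matrix product, at cost $\tilde O(k^\omega(\ell+\xi))$. Recombining the digits and reducing modulo $s_j$ costs $\tilde O(k^2(\ell+\xi))$ over all $j$. The vectors $u_j$ are obtained in the same way.

Step 3 is one matrix product with entries of $O(\xi)$ bits. Steps 4 and 5 cost $\tilde O(k^2\xi)$ by Theorem 8.

For Step 6, choose a prime $p$ that does not divide $\det A$. Since $\det A$ has at most $\eta$ prime divisors, a random one of the first $2\lceil\eta\rceil+2$ primes qualifies with probability at least $1/2$. Sieving and testing cost $\tilde O(\eta+1)$. Every prime divisor of $\det A'$ divides $\det A$, so both $A$ and $A'$ are invertible modulo $p$.

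Invert them modulo $p$ (Bunch and Hopcroft, 1974), and lift the inverses by Newton iteration to the least power of $p$ exceeding $2Y$. Evaluating $D'$ modulo that power determines it, by (7). This costs $\tilde O(k^\omega(\ell+\xi+\gamma))$. ∎

The length of the output entries does not depend on $\ell$. Repeated compression therefore does not compound the constant hidden in that bound.

## 4. Computing the Partition Function and Marginal Probabilities

### 4.1 Merging Summaries

We return to the setting of Section 2, and put $\theta:=1+1/h$.

**Definition 10** *Let $P$ be a set of rows, and let $m\ge|\partial P|$ be a positive integer. A summary of $P$ of width $m$ and generation $g$ consists of a realization $(A,B,C,D)$ of $S(P)$ and the reduced fraction $\rho:=\delta(P)/|\det A|$. Its order must be at most $(h+2)m$, its entries must have $O(\gamma+\gamma|P|/m)$ bits, and*

$$-\log_2\rho\le(\theta^g-1)\,\gamma|P|. \tag{8}$$

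A summary of generation $g$ also belongs to every later generation. We only use generations $g=O(h)$, for which $\theta^g=O(1)$.

The matrix $M_P$ itself, with $A=M[P^\circ]$ and $\rho=1$, is a summary of generation 0 for every positive width $m\ge4|P|$. We call it the *trivial* summary.

**Theorem 11** *Let $P$ be the disjoint union of $P_1$ and $P_2$, and let $m=O(N)$ be a positive integer with $m\ge|\partial P|$. From summaries of $P_1$ and $P_2$ of widths $\Theta(m)$ and generation $g=O(h)$, one can compute $\delta(P)$ and a summary of $P$ of width $m$ and generation $g+1$ in expected time*

$$\tilde O\big(\gamma\,m^{\omega-1}(m+|P|)\big). \tag{9}$$

**Proof** Pad both realizations with zeros to the boundary $\partial P_1\cup\partial P_2$. The matrix

$$\left[\begin{array}{cc|c}A_1&0&B_1\\0&A_2&B_2\\\hline C_1&C_2&D_1+D_2\end{array}\right]$$

realizes $H=S(P_1)+S(P_2)$. Move the indices $J$ of Theorem 5(b) into the upper left block, and call the enlarged block $A$. By that theorem we now have a realization of $S(P)$, with

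$$|\det A|=|\det A_1|\,|\det A_2|\,\det H[J]=\frac{\delta(P)}{\rho_1\rho_2}. \tag{10}$$

By Theorem 5(a) and (8), its height is

$$\eta\le\gamma|P|+(\theta^g-1)\,\gamma|P|=\theta^g\gamma|P|=O(\gamma|P|).$$

The entries of $S(P)$ are at most $2^\gamma$ in magnitude, so Algorithm 1 applies. Its output has the required order. It also has the required entry length, because $\log hm=O(\gamma)$.

Equation (10) now gives $\delta(P)$, and the new ratio is $\rho=\rho_1\rho_2|\det A|/|\det A'|$. By the height bound of Theorem 9,

$$-\log_2\rho\le(\theta^g-1)\,\gamma|P|+\eta/h\le(\theta^{g+1}-1)\,\gamma|P|.$$

The input to Algorithm 1 has $O(hm)$ rows and entries of $O(\gamma+\gamma|P|/m)$ bits, which gives (9). The fractions $\rho_1,\rho_2,\rho$ have $O(1+\gamma|P|)$ bits, so handling them costs no more. ∎

### 4.2 Partition Function

In a tree from Theorem 3, assign to depth $d$ the width

$$m_d:=\big\lceil c\sqrt{N/2^d}\,\big\rceil.$$

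Here $c$ is a constant large enough that $m_d\ge4$ and, by Theorem 5(a), $m_d\ge|\partial P|$ for all sets $P$ at depth $d$.

**Theorem 12** *Let $\operatorname{out}(Q)=O(\sqrt N)$. In expected time $\tilde O(\gamma N^{(\omega+1)/2})$ one can compute $\delta(Q)$ and, for every $d$ and every set at depth $d$ in the tree of $Q$, a summary of width $m_d$ and generation $h-d$.*

**Proof** Give the leaves their trivial summaries, and merge upward by Theorem 11. Consecutive widths differ by a bounded factor. There are $2^d=O(N/m_d^2)$ sets at depth $d$, each of size $O(m_d^2)$. By (9), this depth costs

$$\tilde O\big(2^d\gamma\,m_d^{\omega+1}\big)=\tilde O\big(\gamma N m_d^{\omega-1}\big).$$

Since $m_d=O(\sqrt N)$, summing over the depths gives the claim. ∎

When $Q$ contains all rows, $\delta(Q)=\det M=(\det K)^2$. For a Kasteleyn matrix $\det K$ is positive, so (3) and (2) give $Z$ after two exact square roots. The products in these formulas are formed by balanced product trees, and all of this takes time $\tilde O(nb)$. This proves Theorem 1(a).

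### 4.3 Marginal Probabilities

By (3), marginals require selected entries of $K^{-1}$. As in classical sparse inversion (Erisman and Tinney, 1975), we obtain them by a second, downward pass.

**Theorem 13** *For any $k\le 3N$ given ordered pairs $(u,v)$ of adjacent vertices, $k\geq 1$, the entries $(K^{-1})_{uv}$ can be computed exactly in expected time $\tilde O(\gamma N^{(\omega+1)/2}k^{(3-\omega)/2})$.*

**Proof** Apply Theorem 12 to the set of all rows. Then descend along the paths from the root to the required leaves $\{v\}$, computing for each set $P$ on these paths a summary of its complement.

The complement of the root is empty and has a trivial summary. For any other $P$, the complement is the disjoint union of the sibling of $P$ and the complement of its parent. It has the same boundary as $P$. At depth $d$, Theorem 11 thus yields a summary of width $m_d$ and generation $h+d$ in expected time $\tilde O(\gamma Nm_d^{\omega-1})$.

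At most $\min\{k,2^d\}$ sets are visited at depth $d$. Since $0<(\omega-1)/2\le1$,

$$\min\{k,2^d\}\,(N/2^d)^{(\omega-1)/2}\le N^{(\omega-1)/2}\,k^{(3-\omega)/2},$$

so the descent stays within the stated time.

At a leaf $R=\{v\}$, the summary of the complement has $O(h)$ rows and entries of $O(\gamma N)$ bits. We can therefore compute and invert the matrix $H_R$ of Theorem 5(c) exactly in time $\tilde O(\gamma N)$. This gives $M^{-1}$ on the columns touched by $v$, which include $u$. From $K^{-1}=M^{-1}K^\top$ we get

$$(K^{-1})_{uv}=\sum_{w}(M^{-1})_{uw}K_{vw},$$

where only columns $w$ touched by $v$ contribute. The leaves cost $\tilde O(k\gamma N)$ in total, which is within the bound because $k=O(N)$. ∎

Together with (3), this proves Theorem 1(b).

For listing all marginals as fractions, the bound $\tilde O(n^2b)$ is optimal up to logarithms. Take a ring of odd length $n$ with $e^{-E_{ij}}=x:=2^b$ on every edge. Its cuts are the edge sets of even size, so every marginal equals

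$$x\;\frac{(x+1)^{n-1}-(x-1)^{n-1}}{(x+1)^n-(x-1)^n}.$$

As $x+1$ and $x-1$ are coprime, the two differences of powers have greatest common divisor 2. The reduced denominator is therefore at least $(x+1)^{n-1}/x\ge2^{b(n-2)}$, and the list has $\Omega(n^2b)$ bits.

## 5. Exact Sampling

Following Wilson (1997), we sample the matching on a separator and then recurse on the two sides. Each of the $O(\sqrt N)$ decisions on the separator needs an exact conditional probability. We share the work between them by repeatedly halving the sequence of decisions, a device used for matrix updates by Harvey (2009), among others.

**Theorem 14** *Let $\Gamma$ be a planar graph of maximum degree at most three on $N$ vertices that has a perfect matching. Let its edge weights be ratios of positive integers not exceeding $2^b$. A perfect matching can be drawn with probability exactly proportional to its weight in expected time $\tilde O(N^{(\omega+1)/2}b)$.*

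**Proof** *Decisions.* Form $K=TK_0$ as in Section 2.1. Split the vertices into two parts of size at most $2N/3$ joined by $O(\sqrt N)$ edges $f_1,f_2,\dots$

In step $i$, let $\Gamma_i$ be the current graph, and reject $f_i$ with probability

$$\pi_i:=\Phi(\Gamma_i-f_i)/\Phi(\Gamma_i).$$

If $f_i$ is rejected, delete it. Otherwise accept it, and delete the other edges at its ends. If $f_i$ was deleted earlier, then $\pi_i=1$. Each step conditions the distribution on its outcome, and the current graph always has a perfect matching.

We delete an edge by setting its two entries in $K$ to zero. The scaling $T$ and the touching relation remain those of the original graph. By Theorem 2, the first formula in (3) stays valid, so the current $K$ is always nonsingular. The bound $2^\gamma$ on the diagonal of $M$ also stays valid.

*Summaries.* Pad the sequence with void steps so that its length $t=\Theta(\sqrt N)$ is a power of two. Step $i$ can change only the rows of the ends of $f_i$ and of their neighbors, at most six in all. For an interval $I$ of steps, let $R_I$ be the union of these sets of rows, and let $Q_I$ be its complement. A summary of $Q_I$ remains valid throughout $I$, and $|\partial Q_I|\le4|R_I|\le24|I|$.

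For the full interval, $\operatorname{out}(Q_I)=O(\sqrt N)$, so Theorem 12 provides a summary of $Q_I$ of width $\Theta(t)$.

Given a summary of $Q_I$ with $|I|>1$, process the two halves $I'$ of $I$ in order. On entering $I'$, merge the summary of $Q_I$ with the trivial summary of $R_I\setminus R_{I'}$, formed from the current rows and given width $24|I|$. This yields a summary of $Q_{I'}$ of width $24|I'|$, with which we recurse. All generations are $O(h)$.

*Probabilities.* When $I=\{i\}$, compute $S(Q_I)$ explicitly in time $\tilde O(\gamma N)$. Form the constant-size matrix $H_{R_I}$ twice, for $\Gamma_i-f_i$ and for $\Gamma_i$. The identity $\det M=\delta(Q_I)\det H_{R_I}$ holds for both, even if deleting $f_i$ makes $M$ singular, because the eliminated block is unchanged.

The ratio of the two determinants is thus $\pi_i^4$. We extract the rational number $\pi_i$ exactly, and decide by comparing it with a uniform random number generated bit by bit.

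*Time.* There are $t/j$ intervals of length $j$. By (9), each costs $\tilde O(\gamma Nj^{\omega-1})$. Since $\omega>2$, all decisions together cost $\tilde O(\gamma Nt^{\omega-1})=\tilde O(N^{(\omega+1)/2}b)$.

Finally, remove the accepted edges together with their ends. No edge joins the two parts any more, so their matchings are conditionally independent, and we sample them recursively. The recursion has depth $O(\log N)$, and the graphs at each depth have at most $N$ vertices in total. ∎

A perfect matching of the expanded dual specifies which model edges disagree. One traversal of $G$, starting from $y_0=0$, recovers the state. This proves Theorem 1(c).

## 6. Further Applications

### 6.1 Real Disagreement Costs

Suppose $|E_{ij}|\le E_{\max}$, and let $0<\varepsilon<1$. Replace each $e^{E_{ij}}$ by a fraction whose logarithm is within $\varepsilon/(6n)$ of $E_{ij}$. This gives a $b$-bit model with $b=O(E_{\max}+\log(n/\varepsilon))$.

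Since $|\mathcal E|\le3n$, the weight of every state changes by a factor within $e^{\pm\varepsilon/2}$. Theorem 1 therefore gives $\ln Z$ to within $\varepsilon$, and any one marginal to within a factor $e^{\pm\varepsilon}$, in expected time

$$\tilde O\big(n^{(\omega+1)/2}\,(E_{\max}+\log(n/\varepsilon))\big).$$

No assumption on the condition number of the Kasteleyn matrix is needed.

### 6.2 Counting Perfect Matchings

Take any planar graph on $n$ vertices. We first test in time $\tilde O(n^{3/2})$ whether it has a perfect matching (Micali and Vazirani, 1980).

If it does, replace a vertex $v$ of degree greater than three by a path $v'wv''$, attaching two consecutive edges of $v$ to $v'$ and the others to $v''$. This preserves planarity and the number of perfect matchings. After $O(n)$ such replacements the maximum degree is at most three. Theorems 2 and 12 then give the exact count in expected time $\tilde O(n^{(\omega+1)/2})$.

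### 6.3 Density of States

Suppose the costs are integers with $|E_{ij}|\le E_{\max}$, where $E_{\max}\ge1$. Replacing the base $e$ in (1) by $2^n$ gives a model with $b=nE_{\max}$. Fewer than $2^n$ states have any given energy, so the base-$2^n$ digits of its partition function are the numbers of states at each energy. All these numbers are therefore obtained in expected time $\tilde O(n^{(\omega+3)/2}E_{\max})$.

## 7. Discussion and Outlook

We have shown that the exact partition function of a planar Ising model, and exact samples from it, can be obtained in subquadratic time. All edge marginals can be listed in time nearly proportional to their worst-case length. The saving comes from storing the long denominators of a Schur complement once, in a small integer matrix, rather than in each entry. We do not improve the bounds for ground states or worst margin violators, which involve no long numbers.

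Ordinary nested dissection is deterministic, whereas our algorithms for $Z$ and the marginals are Las Vegas. They use randomness only in Theorem 7 and in the choice of a prime. A deterministic version of Theorem 7 is therefore the main step toward removing it.

The exponent $(\omega+1)/2$ is the known cost of one determinant with $\sqrt n$ rows and entries of $\sqrt n$ bits (Storjohann, 2005). Such a matrix takes $n^{3/2}$ bits to write down, although the model behind it has only $O(n)$ parameters. We do not know whether a smaller representation can also be merged efficiently, nor whether $\ln Z$ can be approximated with $\tilde O(n^{\omega/2})$ bit operations in the presence of frustration.
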